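# ON THE NUMBER OF BLOCK SUBPROBLEMS NEEDED FOR THE EXACT SOLUTION OF A LINEAR PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study descent on the Lagrangian dual of a linear program with $m$ linking constraints. The block polyhedron is accessible through an exact solver that returns a vertex or an extreme ray. We give a deterministic direction rule under which the descent always ends, with exact primal and dual solutions or a proof of infeasibility. Apart from line searches, which may be omitted, it solves $O(m\log(m\kappa))$ block subproblems. Here $\kappa$ is the circuit imbalance of the Dantzig–Wolfe columns, costs included. It need not be known and does not depend on the linking right-hand side. The bound improves that of Dadush, Végh and Zambelli by a factor $m$. For $\kappa\ge m$ its order is optimal among methods that see only the solver's answers. A second rule needs $O(m\log m\,\log(m\kappa^*))$ subproblems, where $\kappa^*$ is the infimum of $\kappa$ over all rescalings of the columns.

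**1.** Our subject is the problem with real data

$$(C,X)\to\max,\qquad AX=B,\qquad X\in G, \tag{1}$$

$$G=\{X:\ A^{(1)}X=B^{(1)},\ X\ge0\}\neq\varnothing, \tag{2}$$

where $A$ has $m\ge2$ rows. A *call* is the solution of one block subproblem

$$(y_0C-\Lambda A,\,X)\to\max,\qquad X\in G\qquad(y_0\ge0). \tag{3}$$

It returns an *extreme element* of $G$: an optimal vertex, or an extreme ray along which the objective grows. The dual of (1) is the minimization of

$$f(\Lambda)=(B,\Lambda)+\sup_{X\in G}(C-\Lambda A,X).$$

Gol'shtein [1] minimizes $f$ by alternating a direction rule $T$ with a step rule. His Theorem 2 concerns exact line search (rule $E_2$) and directions obtained from the variables whose reduced cost is at most a fixed $\varepsilon>0$. It asserts finiteness when $f$ is bounded below. It gives no estimate, and allows an infinite run when (1) is infeasible.

For rational data, polynomial bounds on the number of calls follow from the ellipsoid method and Diophantine approximation [2, 3]. For real data, the best bound known to us is due to Dadush, Végh and Zambelli ([4], Theorem 1.3). Applied to the dual of (1), it gives exact primal and dual solutions in $O(m^2\log(m/\delta_V))$ calls, where $\delta_V$ is a condition number recalled in item 2. They name fewer calls and better condition numbers among the remaining possibilities for improvement.

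We obtain both, by new choices of $T$ within Gol'shtein's scheme. One rule needs $O(m\log(m\kappa))$ calls, and one can always arrange $\kappa\le1/\delta_V$. Another replaces $\kappa$ by the scaling-invariant number $\kappa^*$, at the price of a factor $\log m$. A third reaches an exact minimizer of $f$ in a number of calls governed by the slacks at one optimal point. The theorems, including a matching lower bound for the first rule, are in item 7.

Turning a nearly tight constraint into an equation is the device of [2, 4]. In [4] each such step is paid for by a new run of a cutting-plane method. The idea of retaining the decrease in volume when the dimension drops is due to Jiang [5], who applied it, using lattices, to rational minimizers. Here an oblique projection allows one unmodified cutting-plane run to serve all dimensions.

**2.** Set $\chi_X=1$ for a vertex $X$ and $\chi_X=0$ for an extreme ray, represented by a fixed direction vector. Let $V\subset\mathbb R^{m+2}$ consist of

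$$e=(1,0,0),\qquad v_X=(-(C,X),\ \chi_X,\ AX),$$

where $X$ runs over the extreme elements. Each vector may be multiplied by a positive factor computed from it by a fixed rule, for instance to give it unit length. The set $V$ does not depend on $B$. For a finite set $U$ write $U^*=\{y:(v,y)\ge0\text{ for all }v\in U\}$. Unmarked norms are Euclidean.

A point $y=(y_0,\lambda,\Lambda)$ is *tested* with at most one call. If $y_0<0$, then $(e,y)<0$. Otherwise solve (3). A ray, or a vertex of value greater than $\lambda$, gives $(v_X,y)<0$. In the remaining case $y\in V^*$, and we call $y$ *accepted*.

Put $w(u)=(-u,1,B)$. Three facts follow directly from the definitions.

(a) A representation of $w(u)$ as a nonnegative combination of vectors of $V$ gives a feasible point $X$ of (1) with $(C,X)\ge u$.

(b) If $y$ is accepted and $y_0>0$, then $f(\Lambda/y_0)\le u+(w(u),y)/y_0$.

(c) If $y$ is accepted, $y_0=0$ and $(w(u),y)<0$, then $\sup_{X\in G}(\Lambda,B-AX)<0$. Such a $\Lambda$ is a *certificate of infeasibility*.

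The *circuit imbalance* $\kappa=\kappa(V)$ is the largest absolute value of a coefficient in an expansion of a vector of $V$ in linearly independent vectors of $V$. Equivalently, it is the largest absolute ratio of two coefficients in the linear relation of a *circuit*, that is, of a minimal dependent subset. Following [6], let $\kappa^*$ be the infimum of $\kappa$ over all positive rescalings of the individual vectors. Both numbers are unchanged by invertible linear maps applied to $V$.

The number $\delta_V$ of [4] is the largest one such that $\|\sum\mu_iv_i\|\ge\delta_V\max|\mu_i|\,\|v_i\|$ for all independent $v_i\in V$ and all real $\mu_i$. If the vectors are scaled to unit length, then

$$\kappa^*\le\kappa\le1/\delta_V. \tag{4}$$

Let $0<\delta\le1$. We say that $y\in U^*$ *has gap $\delta$ with respect to $U$* if every $v\in U$ satisfies either $(v,y)=0$ or $(v,y)\ge\delta\|v\|\|y\|$.

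**Lemma 1.** *Let $U\subset V$, and let $b_1,\dots,b_n\in U$ be a basis of its span. Identify the vectors of $U$ with their coordinates in a basis $t_1b_1,\dots,t_nb_n$, where $1/\tau\le t_i\le\tau$. Then $U^*\subset\mathbb R^n_+$, and every extreme ray of $U^*$ has gap $1/(n\kappa^2\tau^2)$.*

**Proof.** We have $y_i=t_i(b_i,y)$, which gives the inclusion. Also $\|v\|\le\sqrt n\,\kappa\tau$ for $v\in U$. An extreme ray $y$ is orthogonal to $n-1$ independent vectors of $U$. If $(v,y)>0$, these vectors and $v$ form a basis. Expanding $b_i$ in it gives $(b_i,y)\le\kappa(v,y)$. Hence $\|y\|\le\sqrt n\,\kappa\tau\,(v,y)$. Multiply the two estimates. ∎

**3.** All our rules rest on the following *process* in $\mathbb R^n$. Its state is a finite set $U$ of nonzero vectors and a vector $w$. Put

$$Y=\{y\in U^*:(w,y)<0\}.$$

In one *round* we choose a trial point $y\in Y$. In reply, vectors may be added to $U$, and a vector of the cone generated by the enlarged $U$ may be added to $w$. The reply must remove $y$ from $Y$, and is otherwise arbitrary. Both $Y$ and $\{y\in U^*:(w,y)\le0\}$ can only shrink. The process ends when $Y=\varnothing$, which by Farkas' lemma means $w\in\operatorname{cone}U$.

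We use Vaidya's volumetric method [7] (see also [8], §2.3) in its volume form. This deterministic method produces points $z_1,z_2,\ldots\in\mathbb R^n$ and receives, after each $z_j$, an arbitrary nonzero linear function $c_j$, called a *cut*. With an absolute constant $a$,

$$\operatorname{vol}\{z\in[-2,2]^n:\ c_j(z)\ge c_j(z_j),\ j\le J\}\le(2n)^{an}\exp(-J/a). \tag{5}$$

Its work is polynomial in $n$ and $J$. Throughout, work means exact arithmetic operations, comparisons, square roots, and solutions of explicit linear programs of polynomial size.

**Lemma 2.** *The trial points can be chosen deterministically so that the following holds for all $\delta$ at once. If after $t$ rounds $Y$ contains a point having gap $\delta$ with respect to the current $U$, then $t=O(n\log(2n/\delta))$. The work up to and including the choice of the next trial point is polynomial in $n$ and $\log(1/\delta)$.*

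**Proof.** We make successive attempts with a parameter $\delta'$. Initially $\delta'=1/(2n)$. When an attempt fails, we square $\delta'$ and begin a new one from the current state. Within an attempt put $\rho=\delta'/(9n)$.

*Thin subspaces.* Let $L$ be a subspace with orthogonal projection $\Pi$, and suppose $\Pi w\ne0$. Let $H$ be the family of unit vectors $\Pi v/\|\Pi v\|$, where $v\in U\cup\{-w\}$ and $\Pi v\neq0$. Put

$$Q=\{y\in L:(h,y)\ge0,\ h\in H\}=\{y\in L\cap U^*:(w,y)\le0\}.$$

Call $L$ *thick* if there is a point $p$, its *centre*, with

$$p\in L,\qquad\|p\|_\infty\le1,\qquad(h,p)\ge\rho\quad(h\in H). \tag{6}$$

In that case $Q$ contains the ball of $L$ of radius $\rho$ about $p$.

Otherwise call $L$ *thin*. Linear programming duality then gives $g\in\operatorname{conv}H$ with $(g,y)<\rho$ for all $y\in L$ with $\|y\|_\infty\le1$. Since $g\in L$, we get $\|g\|<\rho$. Write $g$ as a convex combination of at most $n+1$ members of $H$. The weight $\mu$ of the member arising from $-w$ satisfies $\mu-(1-\mu)\le\|g\|<1/2$. The other weights therefore sum to more than $1/4$. So a member arising from some $v\in U$ has weight at least $1/(8n)$. For this $v$ we have $\Pi v\ne0$ and

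$$(v,y)\le8n\rho\|v\|\|y\|<\delta'\|v\|\|y\|\qquad(y\in Q,\ y\neq0). \tag{7}$$

To *restrict* a thin subspace is to replace it by $L\cap v^\perp$. This lowers its dimension by one.

*An attempt.* Begin with $L=\mathbb R^n$, $p=0$, an empty list of stored vectors, and a new run of the volumetric method. At the start, and after every round that leaves $Y$ nonempty, perform the following update.

1. Starting from $L$, restrict until a thick subspace $L'$ is reached. If a subspace orthogonal to $w$ is met, the attempt fails.
2. If $L'\ne L$, choose an orthonormal basis $q_i$ of $L\cap L'^\perp$ with $(p,q_i)\ge0$, and store the vectors $p+\rho q_i$. Here $p$ is the point held *before* this update.
3. Replace $L$ by $L'$, and $p$ by a centre of $L'$ for the current state.

For the analysis, supplement the stored vectors with the vectors $p+\rho q_i$, where $p$ is the current centre and the $q_i$ form an orthonormal basis of the current $L$ with $(p,q_i)\ge0$. We obtain $n$ vectors $s_1,\dots,s_n\in[-2,2]^n$. In the orthonormal basis formed by all the $q_i$, their matrix is block triangular. A diagonal block of order $k$ has determinant $\rho^k\bigl(1+\sum_i(p,q_i)/\rho\bigr)\ge\rho^k$, with the $p$ and $q_i$ of that block. Thus

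$$|\det(s_1,\dots,s_n)|\ge\rho^n. \tag{8}$$

In particular, the stored vectors span a complement of $L$. Let $P$ be the projection onto $L$ along this complement.

Let $z$ be the current point of the volumetric method, and put $y=Pz$. If $(h,y)\le0$ for some $h\in H$, give the method the cut

$$c(z')=(h,Pz').$$

It is nonzero, since $c(h)=1$. Otherwise $y\in Y$. We then use $y$ as the trial point, perform the update, and examine the same $z$ again.

*Length of an attempt.* If an update leaves $L$ unchanged, then $Pz$ is unchanged and no longer belongs to $Y$, so a cut follows. Hence the number of rounds exceeds the number of cuts by at most $n+1$.

Every cut made so far is nonnegative at each of the current $s_1,\dots,s_n$. Indeed, a cut vanishes at the vectors stored before it was made. Each of the other $s_i$ belongs to the cone $Q$ of that moment or of a later moment. These cones are nested, so $s_i$ belongs to the cone $Q$ of the moment of the cut. The projection used in the cut therefore fixes $s_i$, and $(h,s_i)\ge0$.

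Since also $c_j(z_j)\le0$, the set in (5) contains the simplex $\operatorname{conv}(0,s_1,\dots,s_n)$. By (8) its volume is at least $\rho^n/n!$. So every attempt has $O(n\log(n/\delta'))$ cuts and rounds.

*Number of attempts.* Let $y^\circ$ be the point in the statement. It belongs to all earlier sets $Y$ and has gap $\delta$ with respect to all earlier sets $U$. Suppose $\delta'\le\delta$. If $y^\circ\in L$ before a restriction, then $y^\circ\in Q$, and (7) forces $(v,y^\circ)=0$. Thus $y^\circ$ stays in $L$. As $(w,y^\circ)<0$, this attempt cannot fail before round $t+1$.

Consequently all parameters used satisfy $\delta'\ge\min\{\delta^2,1/(2n)\}$. The numbers $\log(1/\delta')$ start at $\log 2n$ and double from attempt to attempt. Summation gives the bound on $t$. Each cut, restriction and update needs only linear algebra and a linear program such as (6), which gives the bound on the work. ∎

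**4.** We now describe the direction rules. Let $\Lambda'$ be the current point of the descent, with $u=f(\Lambda')<\infty$.

*Rule $T_0$* runs the process in $\mathbb R^{m+2}$ from $U=\{e\}$, $w=w(u)$, and tests each trial point $y=(y_0,\lambda,\Lambda)$.

- If the test returns $v\in V$ with $(v,y)<0$, add $v$ to $U$.
- If $y$ is accepted and $y_0=0$, stop with the certificate (c).
- If $y$ is accepted and $y_0>0$, output the direction $l=\Lambda/y_0-\Lambda'$.

In the last case $f(\Lambda'+l)<u$ by (b). Move along $l$ by rule $E_2$, or simply take the unit step. If $f$ is unbounded below along the ray, its limiting slope $\sup_{X\in G}(l,B-AX)$ is negative, so $l$ is a certificate of infeasibility. Otherwise the new value $u''$ is at most $u+(w(u),y)/y_0$. Hence

$$w(u'')=w(u)+(u-u'')e,\qquad(w(u''),y)\ge0.$$

Replacing $w$ by $w(u'')$ is thus a legal reply, and *the same process continues* in the search for the next direction. When $Y$ becomes empty, (a) gives a feasible $X$ with $(C,X)\ge f(\Lambda')$. Both $X$ and $\Lambda'$ are then optimal.

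*Rule $T_1$* first finds a basis of the span of $V$. Start with $U=\{e\}$ and $D=\varnothing$. While there is $y\ne0$ orthogonal to $U\cup D$, test $y$ and $-y$. If a vector is returned, it is independent of $U$; add one such vector to $U$. Otherwise $y\perp V$; add $y$ to $D$. After at most $2(m+2)$ calls, $U$ is a basis $b_1=e,b_2,\dots,b_n$ of the span of $V$.

If $w(u)$ is outside this span, the negative of its component orthogonal to $V$ satisfies (c). Otherwise proceed as in $T_0$, but run the process in the coordinates of this basis. A trial point $y\in\mathbb R^n$ is tested by means of any $\hat y\in\mathbb R^{m+2}$ with $(b_i,\hat y)=y_i$.

**5.** *Rule $T_2$* also learns suitable lengths for the basis vectors. As in [6], these are read from circuits. In our setting the circuits appear only gradually, as the calls reveal them.

Begin as in $T_1$, and let $U$ be the set of all vectors found so far. Join two basis indices when both occur in the expansion of one vector of $U$. Call the connected components *classes*. Any two basis vectors of one class lie in a common circuit of $U$, because lying in a common circuit is a transitive relation. Such a circuit can be found by a polynomial amount of linear algebra (see [6]).

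For a class $S$, let $U_S$ be the vectors of $U$ supported on $S$, and let $w_S$ be the part of $w$ supported on $S$. Call $S$ *active* if $w_S\notin\operatorname{cone}U_S$. If no class is active, then $w\in\operatorname{cone}U$ and we are done.

A *run of capacity $N$* on an active class $S$ with $|S|\le N$ is defined as follows. Fix an index $r\in S$ for the whole run, and put $\tilde b_r=b_r$. For every other $j\in S$, take a circuit relation $\sum g_vv=0$ involving $b_r$ and $b_j$, and put

$$\tilde b_j=|g_{b_j}/g_{b_r}|\,b_j. \tag{9}$$

Assign $|S|$ coordinates of $\mathbb R^N$ to these vectors, and hold the others in reserve. Run the process of item 3 in $\mathbb R^N$. Its vectors are $U_S$, written in the basis $\tilde b_j$, together with all unit vectors. Its vector $w$ is $w_S$.

To answer a trial point $y$, test a point $\hat y$ with $(\tilde b_j,\hat y)=y_j$ for $j\in S$ and $(b_j,\hat y)=0$ for $j\notin S$. Note that $(w,\hat y)=(w_S,y)<0$. There are three cases.

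- If $\hat y$ is accepted, act as in $T_0$. A step is taken only if $(e,\hat y)>0$, and then $e\in U_S$. So only $w_S$ changes, and the reply is legal.
- If a vector supported on $S$ is returned, add it. This is also a legal reply.
- Any other returned vector is added to $U$ and merges $S$ with other classes. If one of those is active, or if the union has more than $N$ indices, end the run. Otherwise enlarge $S$ to the union, scale the new basis vectors by (9), and assign reserve coordinates to them. Add the new vectors of $U_S$ to the process, and add to its vector $w$ the parts $w_{S'}$ of the absorbed classes. This is permitted because $w_{S'}\in\operatorname{cone}U_{S'}$. If $y$ still belongs to $Y$, form $\hat y$ anew and test again within the same round.

The run also ends when $Y$ is empty, that is, when $S$ becomes inactive.

Rule $T_2$ goes through the stages $N=1,2,4,\dots,2^{\lceil\log_2n\rceil}$. At stage $N$ it makes runs of capacity $N$ as long as there is an active class of size at most $N$.

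**6.** For the lower bound we adapt the construction of Nemirovski and Yudin [9], with an exposure of random signs in the manner of [10]. What must be added is an estimate of $\kappa$ and a treatment of line searches.

Given $\sigma_1,\dots,\sigma_K\in\{-1,1\}^m$, put $Z_0=0$, $Z_k=Z_{k-1}+8^{-k}\sigma_k$, and

$$f=\max_{1\le k\le K}F_k,\qquad F_k(\Lambda)=8^{-k}\bigl(\|\Lambda-Z_k\|_\infty-8^{-k}/4\bigr). \tag{10}$$

This is the dual function of a problem (1) with $B=0$, in which $G$ is a simplex with one vertex for each of the $2mK$ affine pieces.

**Lemma 3.** *For this problem $\kappa\le2^{47K}$. Any minimizer of $f$ determines all the signs. If $\|\Lambda-Z_k\|_\infty\ge8^{-k}$, then $F_j(\Lambda)<F_k(\Lambda)$ for all $j>k$.*

**Proof.** Each vector of $V$ has at most one nonzero entry among its last $m$ coordinates. Suppose $q$ of these coordinates occur in a circuit. Each occurs at least twice, and the rank is at most $q+2$. So $2q\le q+3$, and the rank is at most 5. All entries are multiples of $64^{-K}/4$ of absolute value at most 1. Cramer's rule gives $\kappa\le5!\,(4\cdot64^K)^5\le2^{47K}$.

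For $j\ge k$ we have $\|Z_j-Z_k\|_\infty<8^{-k}/7$. Hence $f(Z_K)<0$. A minimizer $\Lambda$ therefore satisfies $\|\Lambda-Z_k\|_\infty<8^{-k}/4$ for all $k$, which gives $\sigma_k=\operatorname{sgn}(\Lambda-Z_{k-1})$ successively.

Finally, if $d=\|\Lambda-Z_k\|_\infty\ge8^{-k}$, then $F_k(\Lambda)\ge\frac34\,8^{-k}d$, whereas $F_j(\Lambda)\le8^{-k-1}(d+d/7)=\frac17\,8^{-k}d$ for $j>k$. ∎

**7.** We can now state the results. Calls made inside rule $E_2$ are not counted in Theorems 1–3. With unit steps there are no such calls, since the test that accepts a point also gives the value of $f$ there. The bounds then cover the entire solution.

**Theorem 1.** *Let the descent start at any point where $f$ is finite, and use rule $T_1$ with exact line search or with unit steps. It ends with exact optimal $X$ and $\Lambda$, or with a certificate of infeasibility. The number of calls over all iterations together, and hence the number of iterations, is*

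$$O(m\log(m\kappa)).$$

*Within the same bound one finds a starting point or proves $f\equiv+\infty$. The number $\kappa$ need not be known.*

**Proof.** Correctness was shown in item 4. The basis costs $O(m)$ calls, and each round costs one. While $Y$ is nonempty, it contains an extreme ray of the pointed cone $U^*$. By Lemma 1 with $\tau=1$, this ray has gap $1/(n\kappa^2)$, where $n\le m+2$. Lemma 2 gives the bound.

To find a starting point, run the same process with $w=-e$ until a point is accepted. That point has $y_0>0$, and (b) applies. If $Y$ becomes empty first, no point of $V^*$ has $y_0>0$, so $f\equiv+\infty$. ∎

**Theorem 2.** *Theorem 1 holds for rule $T_2$ with the bound*

$$O(m\log m\,\log(m\kappa^*)).$$

*Neither $\kappa^*$ nor a good scaling need be known.*

**Proof.** Consider one run. Choose a rescaling $v^\circ=\alpha_vv$ of $V$ with imbalance $\kappa^\circ\le2\kappa^*$, normalized by $\alpha_{b_r}=1$. The relation used in (9) becomes $\sum(g_v/\alpha_v)v^\circ=0$. Therefore $\tilde b_j=t_jb_j^\circ$ with $1/\kappa^\circ\le t_j\le\kappa^\circ$. Every index is compared directly with $r$, so these errors do not accumulate.

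The cone defined by the vectors of the process is the product of $U_S^*$ and the orthant of the reserve coordinates. Its extreme rays are those of the two factors. The gap does not depend on the lengths of the constraint vectors. So Lemma 1, applied to the rescaled set with $\tau=\kappa^\circ$, shows that all these rays have gap $1/(N(\kappa^\circ)^4)$. By Lemma 2 the run has $O(N\log(2N\kappa^*))$ rounds.

At the start of stage $N$, every active class has more than $N/2$ indices, so there are fewer than $2n/N$ of them. Each run lowers the number of active classes of size at most $N$. Indeed, its class becomes inactive, outgrows $N$, or merges with another active class, and the classes it does not absorb are unchanged. Thus a stage has $O(n\log(2n\kappa^*))$ rounds.

There are $O(\log 2n)$ stages, and no active class survives the last one. Every call either completes a round, merges classes, or stops the method, and there are fewer than $n$ mergers. A starting point is found with $w=-e$, as before. ∎

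**Theorem 3.** *Let $\Lambda^*$ be any minimizer of $f$, and let*

$$y^*=(1,\ f(\Lambda^*)-(B,\Lambda^*),\ \Lambda^*)$$

*have gap $\delta$ with respect to $V$. Under rule $T_0$, with either step rule and any start where $f$ is finite, the current point is an exact minimizer after $O(m\log(m/\delta))$ calls. The number $\delta$ need not be known.*

**Proof.** We have $y^*\in V^*$ and $(w(u),y^*)=f(\Lambda^*)-u$. So $y^*\in Y$ until the current point is optimal. Apply Lemma 2. ∎

Theorem 3 requires neither uniqueness nor nondegeneracy. It bounds the time needed to reach a minimizer; the certificate of optimality may come later.

**Theorem 4.** *Let $K\ge1$. Consider a method, possibly randomized, that learns about $A$, $C$, $G$ only from the returned vectors $v_X$, and always finds a minimizer of $f$, however the solver breaks ties. On some solvable problem with $G$ a simplex and $\kappa\le2^{47K}$, it needs at least $mK/2$ calls in expectation.*

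*Suppose the method may also make exact line searches, each returning a minimizer on a line or ray and at most two vectors $v_X$ that certify it. For $m$ above an absolute constant, it still needs $\Omega(mK/\log m)$ calls and line searches together, in expectation.*

**Proof.** Choose the signs in (10) independently and uniformly. A call with $y_0=0$ is answered by a piece of $F_1$, since these have the largest slopes, and exposes at most one sign. Any other call evaluates $f$ at a point $\Lambda$.

To answer it, let $k$ be the first level with unexposed signs, so that $Z_{k-1}$ is known. Expose the remaining signs $\sigma_{ki}$ in order of decreasing $|\Lambda_i-Z_{k-1,i}|$. Stop at the first one opposite to $\operatorname{sgn}(\Lambda_i-Z_{k-1,i})$, where $\operatorname{sgn}0=1$. If the level is exhausted without a stop, continue at the next level. At a stop on level $k$,

$$|\Lambda_i-Z_{ki}|=|\Lambda_i-Z_{k-1,i}|+8^{-k}.$$

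This is at least $|\Lambda_j-Z_{kj}|$ for every unexposed $j$, whatever its sign. By Lemma 3 the later levels do not affect $f(\Lambda)$. So a piece determined by the exposed signs is a correct answer. The same is trivially true once all signs are exposed.

Each exposed sign causes a stop with probability $1/2$. A call therefore exposes at most two signs in conditional expectation. The unexposed signs remain uniform, and a minimizer determines them, so a method that never errs must expose all $mK$. This proves the first assertion.

A line search can be simulated by such calls. At the current level $k$, the crossing points of the $4m$ functions $\pm(\Lambda_i-Z_{k-1,i})\pm8^{-k}$ divide the line into $O(m^2)$ intervals. Inside one interval their order is constant, so the exposure procedure runs identically at all its points. A call there either completes level $k$ or determines $f$, with its pieces, on the whole interval.

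By convexity, binary search over the intervals finds a minimizer and its certificate in $O(\log m)$ calls, unless the level is completed first. In that case we restart the search, which happens at most $K$ times in all. Thus $t$ calls and line searches are simulated by $O((t+K)\log m)$ calls. The second assertion follows from the first. ∎

By (4), Theorem 1 replaces the bound $O(m^2\log(m/\delta_V))$ of [4] by $O(m\log(m/\delta_V))$. By Theorem 4, the order of Theorem 1 is optimal for $\kappa\ge m$, and exact line searches can save at most a factor $O(\log m)$. The bound of Theorem 2 is unaffected by changes of units in the linking rows or by the normalization of the rays, whereas a change of units can make $\delta_V$ arbitrarily small. We do not know whether its factor $\log m$ is necessary.

Apart from forming the vectors $v_X$ and the final $X$, rules $T_1$ and $T_2$ need work polynomial in $m$ and in $\log\kappa$ or $\log\kappa^*$, respectively. Their auxiliary linear programs are explicit. By Theorem 1 of the preprint [11], such programs are solvable with a number of arithmetic operations polynomial in their dimensions. The bounds on calls do not depend on that result. We claim no improvement over [4] in the number of arithmetic operations, and no estimate for the original direction rules of [1].

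The upper bounds use $G$ only through the test of item 2. They therefore also hold for $\max\{(c,x):(a_j,x)\le\beta_j\}$ in $m$ variables, given an oracle that finds a violated inequality $(a_j,x)\le\beta_jy_0$, including its coefficient $\beta_j$, for any $x$ and $y_0\ge0$. One takes $V=\{(1,0)\}\cup\{(\beta_j,-a_j)\}$ and $w=(u,-c)$, where $u$ is the best value found so far.

## CITED LITERATURE

1. E. G. Gol'shtein, On a general approach to the solution of linear programming problems of block structure, *Dokl. Akad. Nauk SSSR* (1966).
2. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
3. A. Frank, É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica*, 7 (1987).
4. D. Dadush, L. A. Végh, G. Zambelli, On finding exact solutions of linear programs in the oracle model, arXiv:2606.11820 (2026); preliminary version in SODA 2022.
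5. H. Jiang, Minimizing convex functions with rational minimizers, *J. ACM*, 70 (2023).
6. D. Dadush, S. Huiberts, B. Natura, L. A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, *Math. Program.*, 204 (2024).
7. P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Math. Program.*, 73 (1996).
8. S. Bubeck, Convex optimization: algorithms and complexity, *Found. Trends Mach. Learn.*, 8 (2015).
9. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
10. G. Braun, C. Guzmán, S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, *IEEE Trans. Inform. Theory*, 63 (2017).
11. Y. Li, J. Tang, C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026).
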